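\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bI}{\mathbf{1}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\oW}{\overline{W}}
\newcommand{\tmu}{\widetilde{\mu}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\eapp}{\epsilon_{\mathrm{app}}}
\newcommand{\Pick}{\mathrm{Pick}}

\begin{document}
\title{Off-Policy Neural Temporal Difference Learning in Polynomial Time under Realizability Alone}
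\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study temporal difference (TD) learning with a two-layer ReLU network when the data are off-policy and the only assumption on the function class is that it contains the value function. Earlier methods need an additional assumption, such as Bellman completeness, a model of density ratios or a well-conditioned TD matrix, or else they enumerate the function class. We give a polynomial-time algorithm. It learns to keep one transition from each minibatch so that the kept data look on-policy to the network, and then it runs ordinary max-norm regularized Neural TD. If the transition densities are at most $C$ relative to the data distribution, the on-policy sample bound grows only by a factor $\tO(C)$, the width bound is unchanged, and the expected return is estimated at the minimax rate up to a logarithm. More generally, consider any coverage condition that is preserved by state aggregation. We prove that if some estimator has polynomial sample complexity under this condition, then our algorithm learns in polynomial time. We also obtain polynomial-time offline policy optimization when the value functions of all policies are realizable.
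\end{abstract}

\section{Introduction}
Deep reinforcement learning (RL) systems usually train their value networks on stored experience that was generated by other policies \cite{mnih}. They therefore combine function approximation, bootstrapping and off-policy data. This combination, known as the deadly triad, can make temporal difference (TD) learning diverge even when the value function is exactly representable \cite{baird,tvr,sb}.

The convergence theory of TD learning with neural networks mostly avoids the third ingredient. Cayci, Satpathi, He and Srikant \cite{cayci} proved that max-norm regularized Neural TD learns any value function in a neural tangent kernel (NTK) class to accuracy $\epsilon$, using $O(\epsilon^{-4})$ samples and width $\tO(\epsilon^{-2})$. Their only assumption on the class is \emph{realizability}, but their samples must come from the stationary distribution of the evaluated policy. For off-policy data with enough coverage, realizability is known to suffice statistically \cite{xj,jia}. The estimators that show this compare all pairs of functions in the class, which takes exponential time even for linear classes. In this paper, we show that polynomial time is enough.

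\subsection{Main Contributions}
\begin{itemize}
\item \textbf{Off-policy Neural TD learning:} We give a polynomial-time sample selection rule after which Neural TD converges off-policy, for every discount factor, under realizability alone (Theorem~\ref{thm:main}). Under the coverage condition of \cite{xj} with constant $C$, it learns the value function from $\tO(C\epsilon^{-4})$ samples and the expected return from $\tO(C\epsilon^{-2})$ samples. The second bound is minimax optimal up to a logarithm, including its dependence on the horizon. Neither bound depends on the dimension. To our knowledge, the result is new for linear function approximation as well.

\item \textbf{Polynomial samples imply polynomial time:} Under every coverage condition that is preserved by state aggregation, the running time of our algorithm is polynomial in the sample complexity of the best estimator with unlimited computation (Theorem~\ref{thm:univ}).

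\item \textbf{Offline control:} With our method as the critic, a near-optimal policy is found in polynomial time from offline data, provided that the value functions of all policies are realizable (Theorem~\ref{thm:control}).

\item \textbf{Analytical technique:} The density ratio that would make the data on-policy can be arbitrarily complicated, and we never estimate it. We show that, for any \emph{single} test function, a reweighting that depends on the state only through that function does as well. A Lyapunov drift argument then handles all test functions at once.
\end{itemize}

\subsection{Comparison with Previous Results}
Table~\ref{tab} summarizes the comparison. Finite-time analyses of Neural TD and Q-learning \cite{cai,xugu,cayci,ke} assume on-policy sampling, or a regularity condition that keeps the behavior policy close enough to the target for an $L^2$ contraction to survive.

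Efficient off-policy methods need a second assumption. Fitted value iteration requires the class to be nearly closed under the Bellman operator \cite{ms}. Marginalized importance sampling \cite{liu,uehara} and occupancy-weighted fitted evaluation \cite{vdl} require an adequate model of a density ratio. Least-squares TD and gradient TD \cite{gtd} require a well-conditioned TD matrix, and so does every linear estimator in the sense of \cite{perdomo}. Emphatic TD \cite{etd} needs trajectories and multiplies importance ratios along them.

The closest results are those of Xie and Jiang \cite{xj} and Jia, Rakhlin, Sekhari and Wei \cite{jia}. The first paper learns the optimal value function under realizability by a tournament, and notes that the method is computationally inefficient. The second shows that the sample complexity of policy evaluation is governed by concentrability in \emph{aggregated} chains. Ordinary concentrability is not enough \cite{foster,jia}. Our Definition~\ref{def:cov} and the lower-bound half of Theorem~\ref{thm:univ} adapt \cite{jia}, and binning states by the values of a function comes from \cite{xj}. Our contribution is to remove the enumeration.

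Several ingredients of the algorithm have precedents. Kolter \cite{kolter} proposed reweighting the data until a matrix inequality restores the stability of TD. Weights that balance features appear in \cite{liu,uehara,mousavi} and, one time step at a time, in \cite{viviano}. Our first stage is a form of herding \cite{welling} or online thinning \cite{dwivedi}, and its analysis is an approachability argument \cite{blackwell}. The principle that a bounded density can be imitated by a simple one is from \cite{ttv}. The new step is the selection rule of Lemma~\ref{lem:one}. It needs no model of the weights or the dynamics, and no samples from the on-policy distribution.

\begin{table*}[t]
\centering
\begin{tabular}{|l||l|l|c|c|c|}
\hline
Method & Data & Needed besides realizability & Poly.\ time & Samples for $V$ & Samples for $J$\\
\hline
Neural TD \cite{cayci} & on-policy & nothing & yes & $O(\epsilon^{-4})$ & --\\
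Fitted iteration \cite{ms} & concentrable & Bellman completeness & yes & polynomial & polynomial\\
Ratio methods \cite{uehara,vdl} & concentrable & density ratio model & yes & polynomial & polynomial\\
Least-squares TD \cite{perdomo} & any & well-conditioned TD matrix & yes & polynomial & polynomial\\
Tournaments \cite{xj,jia} & dominated or covered & nothing & no & polynomial & polynomial\\
This paper (greedy rule) & dominated & nothing & yes & $\tO(C\epsilon^{-4})$ & $\tO(C\epsilon^{-2})$\\
This paper (binned rule) & covered & nothing & yes & $\tO(C\epsilon^{-10})$ & $\tO(C\epsilon^{-5})$\\
\hline
\end{tabular}
\medskip
\caption{Learning the value function $V$ and the return $J$. Running times refer to linear and kernel classes. Dominated and covered data are defined in Section~\ref{sec:model}.}
\label{tab}
\end{table*}

\subsection{Notation}
For a measure $\rho$, we write $\rho(f)=\int f\,d\rho$ and $\|f\|_\rho^2=\rho(f^2)$. Inequalities between measures hold on every measurable set. The symbol $\|\cdot\|$ is the Euclidean norm, or the Frobenius norm for matrices. The notation $\tO$ hides logarithmic factors.

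\section{System Model}\label{sec:model}
We identify states with their representations, which form a Borel subset $\cX$ of the unit ball of $\bR^d$. A Markov reward process has transition kernel $P$, mean reward $r(x)$ and discount factor $\gamma\in(0,1)$. Its value function is the bounded solution of
\begin{equation}\label{eq:bellman}
V=r+\gamma PV .
\end{equation}
The learner receives independent \emph{transitions} $(x,r,x')$. The first state $x$ has an unknown law $\mu$. Given $x$, the reward has mean $r(x)$ and $x'\sim P(x,\cdot)$. We do not assume that $\mu P=\mu$. The learner can also sample from a test distribution $\nu$, such as the initial distribution or $\mu$ itself. The goals are to estimate $V$ in $\|\cdot\|_\nu$ and to estimate the return $J=\nu(V)$.

Off-policy evaluation in a Markov decision process is the case in which $x$ is a logged state--action pair, and $x'$ consists of the logged next state and an action drawn from the target policy. The behavior policy need not be known.

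We use two notions of coverage, with $C\ge1$ and $\eta\ge0$. The first is often called pushforward concentrability \cite{munos,xj}.

\begin{definition}\label{def:dom}
The triple $(\mu,P,\nu)$ is \emph{$C$-dominated} if $\nu\le C\mu$ and $P(x,\cdot)\le C\mu$ for $\mu$-almost every $x$.
\end{definition}

Let $\cB$ be a finite measurable partition of the state space. Let $\bar\mu,\bar\nu$ be the induced distributions on cells, and let $\bar P(B,B')=\bP(x'\in B'\mid x\in B)$ for a transition $(x,r,x')$. Cells with $\mu(B)=0$ are made absorbing. We call $(\bar\mu,\bar P,\bar\nu)$ an \emph{aggregate} of $(\mu,P,\nu)$. Its occupancy measure is $\bar d=(1-\gamma)\sum_{k\ge0}\gamma^k\bar\nu\bar P^k$.

\begin{definition}\label{def:cov}
The triple $(\mu,P,\nu)$ is \emph{$(C,\eta)$-covered} if $\bar d(S)\le C\bar\mu(S)+\eta$ for every aggregate and every set $S$ of cells.
\end{definition}

\begin{remark}
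A $C$-dominated triple is $(C,0)$-covered, since $\bar\nu\bar P^k\le C\bar\mu$ for all $k$. If $\nu\le C_0\mu$ and $\mu P\le c\mu$, then $\bar\nu\bar P^k\le C_0c^k\bar\mu$, so the triple is $(C_0c^H,\gamma^H)$-covered for every integer $H\ge1$. In particular, the on-policy setting $\nu=\mu=\mu P$ of \cite{cayci} is $(1,0)$-covered. Neither definition imposes any smoothness on $P$ or on the density ratios.
\end{remark}

\subsection{Neural Network Architecture and Function Class}
We use the network of \cite{cayci},
\[
Q(x;W)=\frac1{\sqrt m}\sum_{i=1}^m a_i\max\{0,W_i^\top x\},
\]
where the width $m$ is even and only $W$ is trained. Its gradient $\nabla Q(x;W)$ has blocks $m^{-1/2}a_i\bI\{W_i^\top x\ge0\}x$. Hence $\|\nabla Q(x;W)\|\le1$ and $Q(x;W)=\nabla Q(x;W)^\top W$.

\textbf{Initialization:} For $i\le m/2$, draw independent $W_i(0)\sim\mathcal N(0,I_d)$ and uniform signs $a_i$. Set $W_{i+m/2}(0)=W_i(0)$ and $a_{i+m/2}=-a_i$, so that $Q(\cdot;W(0))=0$. The \emph{tangent features} are $\varphi(x)=\nabla Q(x;W(0))$.

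\textbf{Function class:} We make the realizability assumption of \cite{cayci} and allow a uniform approximation error $\eapp\ge0$.

\begin{assumption}\label{as}
The sampled rewards lie in $[-R,R]$. There is a measurable $v:\bR^d\to\bR^d$ with $\sup_w\|v(w)\|\le R$ such that, for $w\sim\mathcal N(0,I_d)$ and all $x\in\cX$,
\[
\big|V(x)-\bE\big[v(w)^\top x\,\bI\{w^\top x\ge0\}\big]\big|\le\eapp .
\]
\end{assumption}

A linear function $u^\top x$ corresponds to $v\equiv2u$. The max-norm constraint set is
\[
\cG=\big\{W:\ \|W_i-W_i(0)\|\le R/\sqrt m\ \text{ for all } i\big\}.
\]
Every $W\in\cG$ satisfies $\|W-W(0)\|\le R$ and $|Q(x;W)|\le R$.

\section{Balanced Neural Temporal Difference Learning Algorithms}
For a probability measure $\rho$, define its \emph{imbalance} as the signed measure
\begin{equation}\label{eq:sigma}
\sigma_\rho=(1-\gamma)\nu+\gamma\rho P-\rho .
\end{equation}
It vanishes exactly when $\rho$ is the on-policy discounted occupancy measure. Stage~1 of Algorithm~\ref{alg} builds a sampler whose law $\tmu$ has $\sigma_{\tmu}(\Phi)\approx0$, for a feature map with $\|\Phi(x)\|\le1$. Stage~2 runs max-norm regularized Neural TD on this sampler.

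Choosing transitions by looking at their next states would bias the dynamics. We therefore select by first states only. For a \emph{priority} function $b$, the routine $\Pick(b)$ draws $n$ fresh transitions and returns the one with the largest $b(x)$, breaking ties by the order of drawing. Given the returned $x$, the pair $(r,x')$ has its original conditional law.

Each round of Stage~1 turns a test function $f:\cX\to[-1,1]$ into a priority. We consider two rules.

(1) \textbf{Greedy rule:} Take $b=f$.

(2) \textbf{Binned rule:} Split $[-1,1]$ into $L$ equal intervals, and partition $\cX$ into their preimages under $f$. Draw $M$ fresh transitions. On each cell, let $b$ be the average of $f(x)-\gamma f(x')$ over the transitions that start in that cell, or $0$ if there are none.

Given an accuracy parameter $\theta\in(0,1)$, we set
\begin{equation}\label{eq:par}
\begin{gathered}
n=\lceil C\log(4/\theta)\rceil,\quad T=\lceil16/\theta^2\rceil,\quad \alpha=1/(3\sqrt T),\\
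L=\lceil2/\theta\rceil,\quad M=\lceil32nL/\theta^2\rceil .
\end{gathered}
\end{equation}
To estimate $J$, we take $\Phi=\varphi$ and run only Stage~1. To estimate $V$, we take $\Phi=\varphi\varphi^\top$ and run both stages.

\begin{algorithm}[t]
\DontPrintSemicolon
\textbf{Stage 1 (balancing).} Set $u_0=0$\;
\For{$t=0,\dots,T-1$}{
$f_t=\langle u_t,\Phi(\cdot)\rangle/\|u_t\|$, with $f_t=0$ if $u_t=0$\;
Build $b_t$ from $f_t$ by the greedy or binned rule\;
$(x_t,r_t,x_t')\leftarrow\Pick(b_t)$, and draw $y_t\sim\nu$\;
$z_t=(1-\gamma)\Phi(y_t)+\gamma\Phi(x_t')-\Phi(x_t)$\;
$u_{t+1}=u_t+z_t$\;
}
Output $\widehat J=\frac1{(1-\gamma)T}\sum_{t<T}r_t$\;
\textbf{Stage 2 (Neural TD).}\;
\For{$k=0,\dots,T-1$}{
Draw $t$ uniformly from $\{0,\dots,T-1\}$\;
$(x,r,x')\leftarrow\Pick(b_t)$\;
$\Delta_k=r+\gamma Q(x';W(k))-Q(x;W(k))$\;
$W(k+1)=\Pi_{\cG}\big(W(k)+\alpha\Delta_k\nabla Q(x;W(k))\big)$\;
}
Output $\widehat V=Q(\cdot;\widehat W)$, where $\widehat W=\frac1T\sum_{k<T}W(k)$\;
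\caption{Balanced Neural TD Learning}
\label{alg}
\end{algorithm}

\section{Main Results}
\subsection{Performance of Balanced Neural TD Learning}
For $\delta\in(0,1)$, let $\ell=\sqrt{(d+1)\log m+\log(2/\delta)}$ and
\[
\xi=\eapp+\frac{2R^2+45R\ell}{\sqrt m}.
\]

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as} hold. Suppose that $(\mu,P,\nu)$ is $C$-dominated and the greedy rule is used, in which case we put $\eta=0$, or that it is $(C,\eta)$-covered and the binned rule is used. With probability at least $1-\delta$ over the initialization, Algorithm~\ref{alg} with parameters \eqref{eq:par} satisfies the following bounds, where expectations are conditional on the initialization.

(a) With $\Phi=\varphi$,
\[
\sqrt{\bE(\widehat J-J)^2}\le\frac{5R(\theta+\eta)+2\xi}{1-\gamma}.
\]

(b) With $\Phi=\varphi\varphi^\top$,
\[
\sqrt{\bE\|\widehat V-V\|_\nu^2}\le6R\sqrt{\frac{\theta+\eta}{1-\gamma}}+\frac{6\xi}{1-\gamma}.
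\]
The algorithm uses $N=\tO(C/\theta^2)$ transitions with the greedy rule and $N=\tO(C/\theta^5)$ with the binned rule. It performs $O(Nmd)$ operations in (a) and $O(Nm^2d^2)$ in (b).
\end{theorem}

The proof is in Section~\ref{sec:analysis}. For dominated data and $\eapp=0$, a target error $\epsilon\le R$ is reached with
\[
\tO\Big(\frac{CR^2}{(1-\gamma)^2\epsilon^2}\Big)\quad\text{and}\quad\tO\Big(\frac{CR^4}{(1-\gamma)^2\epsilon^4}\Big)
\]
transitions for $J$ and $V$, respectively. A width $m=\tO\big(R^2(R^2+d)(1-\gamma)^{-2}\epsilon^{-2}\big)$ suffices for both. For $V$, these are the on-policy bounds from the analysis in \cite{cayci}, with the number of samples multiplied by $\tO(C)$.

\subsection{Performance under General Coverage Conditions}
Fix $\gamma$. A \emph{coverage model} is a family $\mathfrak M$ of triples $(\mu,P,\nu)$, on arbitrary state spaces, that contains every aggregate of each of its members. Examples are the $C$-dominated triples and the triples with $\nu\le C_0\mu$ and $\mu P\le c\mu$. By the data processing inequality, one may also impose any upper bounds on $f$-divergences of $\nu$ from $\mu$, of $\mu P$ from $\mu$, or of the law of $(x,x')$ from $\mu\otimes\mu$.

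We say that $\mathfrak M$ is \emph{learnable with $N^*(\cdot)$ samples} if, for each $\theta\in(0,1)$, some estimator finds $J$ within $\theta$ with probability at least $3/4$ from $N^*(\theta)\ge1$ transitions. This must hold for every member of $\mathfrak M$, every embedding of its states in a unit ball, and every reward that satisfies Assumption~\ref{as} with $R=3$ and $\eapp=0$. The estimator may use unlimited computation and may know $(\mu,P,\nu)$.

\begin{theorem}\label{thm:univ}
If a coverage model is learnable with $N^*(\cdot)$ samples, then each of its members is $(4N^*(\theta),2\theta)$-covered for every $\theta\in(0,1)$.

Consequently, let Assumption~\ref{as} hold on such a member with any $R$ and with $\eapp=0$, and let $\epsilon\le R$. With the binned rule, $C=4N^*(\theta)$ and a width for which $\xi\le(1-\gamma)\epsilon/12$, the bounds of Theorem~\ref{thm:main} are at most $\epsilon$ when
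\[
\theta=\frac{(1-\gamma)\epsilon}{30R}\ \text{ for } J,\qquad \theta=\frac{(1-\gamma)\epsilon^2}{432R^2}\ \text{ for } V.
\]
The algorithm uses $\tO(N^*(\theta)/\theta^5)$ transitions. Its running time is polynomial in $N^*(\theta)$, $1/\theta$, $R$, $d$ and $\log(1/\delta)$.
\end{theorem}

Thus, under a coverage model, off-policy evaluation has no superpolynomial gap between statistical and computational complexity. The proof is in Appendix~\ref{app:univ}.

\subsection{Performance in Offline Policy Optimization}
Consider a Markov decision process with a finite action set $\cA$, $|\cA|\ge2$, transition kernel $P(\cdot|s,a)$ and initial distribution $d_0$. Its state--action pairs form $\cX$, and the data are transitions with $(s,a)\sim\mu$. Let $Q^\pi$ and $J(\pi)$ be the action-value function and the return of a policy $\pi$, and let $\pi^*$ be optimal. We write $\rho\otimes\pi$ for the law of $(s,a)$ when $s\sim\rho$ and $a\sim\pi(\cdot|s)$. The coverage condition below is implied by \cite[Assumption~1]{xj}.

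\begin{theorem}\label{thm:control}
Suppose that $d_0\otimes\pi\le C\mu$ and $P(\cdot|s,a)\otimes\pi\le C\mu$ for all $(s,a)$ and $\pi$. Suppose also that every $Q^\pi$ satisfies Assumption~\ref{as} with $\eapp=0$. For $\epsilon\le R$, there is an algorithm that returns a policy $\widehat\pi$ with $\bE[J(\pi^*)-J(\widehat\pi)]\le\epsilon$ from
\[
\tO\Big(\frac{C^3R^6\log|\cA|}{(1-\gamma)^8\epsilon^6}\Big)
\]
transitions, in time polynomial in this number, $R$, $d$ and $|\cA|$.
\end{theorem}

The proof is in Appendix~\ref{app:control}. The tournament of \cite{xj} needs only the optimal value function to be realizable, so Theorem~\ref{thm:control} obtains efficiency under a stronger assumption.

\subsection{Remarks}
\emph{Optimality:} The bound for the return cannot be improved, except for its logarithm. The next two propositions are proved in Appendix~\ref{app:lower}.

\begin{proposition}\label{prop:minimax}
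Let $\epsilon\le R/8$. An estimator that finds $J$ within $\epsilon$ with probability at least $3/4$ on all $C$-dominated problems satisfying Assumption~\ref{as} with $\eapp=0$ needs at least $CR^2/(24(1-\gamma)^2\epsilon^2)$ transitions.
\end{proposition}

\emph{Why selection is needed:} Let $K(x,y)=x^\top y\,\bP(w^\top x\ge0,\,w^\top y\ge0)$ be the NTK, and let $\|\cdot\|_K$ be its Hilbert space norm. With this kernel, the population versions of TD, gradient TD, least-squares TD and fitted evaluation see the rewards only through $G=\bE_{x\sim\mu}[r(x)K(x,\cdot)]$. This is the mean TD update at initialization, and it can carry almost no information.

\begin{proposition}\label{prop:flat}
For every $\gamma\in(0,1)$ and integer $k\ge1$, there is a constant $C$ with the following property. For arbitrarily small $\epsilon>0$, some $C$-dominated problem with $\nu=\mu$ satisfies Assumption~\ref{as} with $R=2$ and $\eapp=0$, and has $\|V\|_\mu=\epsilon$ but $\|G\|_K\le\epsilon^k$.
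\end{proposition}

Negating the rewards negates both $V$ and $G$. Hence a procedure that sees the rewards only through an $\epsilon^k$-accurate approximation of $G$ can be forced to err by $\epsilon$. This is a statement about conditioning and not a sample lower bound. On the same problems, Theorem~\ref{thm:main} uses $\tO(C\epsilon^{-4})$ samples for every $k$.

\emph{Misspecification:} The term $\eapp$ is multiplied by $O(1/(1-\gamma))$, with no factor that depends on $C$ or $d$.

\emph{Other approximators:} The network enters the proof only through Lemma~\ref{lem:net} and the bounds $|Q|\le R$ and $\|\nabla Q\|\le1$. Theorem~\ref{thm:main} therefore holds with $\xi=\eapp$ for any linear approximator whose features have norm at most one, with projection onto the ball of radius $R$, if some weight vector in that ball approximates $V$ uniformly within $\eapp$.

\section{Analysis of the Balanced Neural TD Learning Algorithm}\label{sec:analysis}
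We now prove Theorem~\ref{thm:main}. We condition on the initialization throughout. Let $\mu_b$ be the law of the first state returned by $\Pick(b)$, and let $\tmu=\frac1T\sum_{t<T}\mu_{b_t}$. Given Stage~1, the transitions used in Stage~2 are independent, and their first states have law $\tmu$.

\textbf{Proof outline:}
\begin{enumerate}
\item For a single test function $f$, both rules make $\sigma_{\mu_b}(f)$ nearly nonpositive.
\item This bounds the drift of $\|u_t\|^2$, and shows that $\sigma_{\tmu}(\Phi)$ is small.
\item Small imbalance replaces stationarity in the drift analysis of Neural TD.
\end{enumerate}

\subsection{Step 1: Balancing one test function}
\begin{lemma}\label{lem:best}
Let $\rho$ and $\mu$ be probability measures with $\rho(E)\le C\mu(E)+\eta$ for all measurable $E$. Let $h$ take values in an interval of length $A$, and let $X_1,\dots,X_n\sim\mu$ be independent. Then
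\[
\bE\max_{i\le n}h(X_i)\ge\rho(h)-A\,(e^{-n/C}+\eta).
\]
\end{lemma}

\begin{proof}
Fix a level $s$, and put $p=\mu(h>s)$ and $q=\min\{1,Cp\}$. Then $\rho(h>s)\le q+\eta$. By concavity in $q\in[0,1]$,
\[
1-(1-p)^n\ge1-e^{-nq/C}\ge q\,(1-e^{-n/C})\ge q-e^{-n/C}.
\]
The left side is $\bP(\max_ih(X_i)>s)$. Integrating over $s$ in the interval gives the result.
\end{proof}

\begin{lemma}\label{lem:one}
In either case of Theorem~\ref{thm:main}, let $b$ be the priority built from a measurable $f:\cX\to[-1,1]$. Then
\[
\bE\,\sigma_{\mu_b}(f)\le3\theta+4\eta,
\]
where the expectation is over the samples used to build $b$.
\end{lemma}

\begin{proof}
\textbf{Greedy rule:} Since $\mu_b\le n\mu$, domination gives $\rho:=(1-\gamma)\nu+\gamma\mu_bP\le C\mu$. This holds however strongly the selection distorts the law of the first state. Since $\mu_b(f)=\bE\max_if(X_i)$, Lemma~\ref{lem:best} yields
\[
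\sigma_{\mu_b}(f)=\rho(f)-\mu_b(f)\le2e^{-n/C}\le\theta .
\]

\textbf{Binned rule:} Let $(\bar\mu,\bar P,\bar\nu)$ be the aggregate defined by the cells of $f$, and let $c(B)$ be the midpoint of the interval that defines the cell $B$. Thus $|f-c(B)|\le1/L$ on $B$. Put
\[
\beta(B)=\bE[f(x)-\gamma f(x')\mid x\in B]
\]
if $\mu(B)>0$, and $\beta(B)=(1-\gamma)c(B)$ otherwise. We also view $\beta$ as a function on $\cX$. On every cell, $|\beta|\le2$ and
\[
|\beta-(c-\gamma\bar Pc)|\le(1+\gamma)/L .
\]
The definition of $\bar d$ gives $\bar d(c-\gamma\bar Pc)=(1-\gamma)\bar\nu(c)$, and $\bar\nu(c)\ge\nu(f)-1/L$. Hence $\bar d(\beta)\ge(1-\gamma)\nu(f)-2/L$. We apply Lemma~\ref{lem:best} on the set of cells, with the measures $\bar d$ and $\bar\mu$, and obtain
\begin{equation}\label{eq:beta}
\bE\max_{i\le n}\beta(X_i)\ge(1-\gamma)\nu(f)-\frac2L-4(e^{-n/C}+\eta).
\end{equation}

Now fix $b$. The index $I$ chosen by $\Pick(b)$ is determined by the cells of $X_1,\dots,X_n$. Given these cells, $X_I$ has law $\mu$ conditioned on its own cell. Therefore $\mu_b(f-\gamma Pf)=\bE\,\beta(X_I)$. Since $I$ maximizes $b$,
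\[
\beta(X_I)\ge\max_i\beta(X_i)-2\max_i|b(X_i)-\beta(X_i)|,
\]
and the last maximum has mean at most $\sqrt n\,\|b-\beta\|_\mu$. With \eqref{eq:beta}, this gives
\begin{equation}\label{eq:slack}
\sigma_{\mu_b}(f)\le\frac2L+4e^{-n/C}+4\eta+2\sqrt n\,\|b-\beta\|_\mu .
\end{equation}

It remains to bound the error of $b$. For a cell with $\mu(B)>0$, let $M_B$ be the binomial number of the $M$ transitions that start in $B$. Given $M_B$, the mean of $(b(B)-\beta(B))^2$ is at most $4/\max\{M_B,1\}\le8/(M_B+1)$. Also $\bE[1/(M_B+1)]\le1/(M\mu(B))$. Summing over at most $L$ cells gives $\bE\|b-\beta\|_\mu^2\le8L/M$. By \eqref{eq:par}, the first, second and fourth terms of \eqref{eq:slack} each have mean at most $\theta$.
\end{proof}

\subsection{Step 2: Lyapunov drift bound for $u_t$}
\begin{lemma}\label{lem:bal}
In either case of Theorem~\ref{thm:main}, for any feature map with $\|\Phi(x)\|\le1$,
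\[
\sqrt{\bE\|\sigma_{\tmu}(\Phi)\|^2}\le4(\theta+\eta).
\]
\end{lemma}

\begin{proof}
Let $s=3\theta+4\eta$, and let $\cF_t$ be the history up to and including the construction of $b_t$. Then $\bE[z_t|\cF_t]=\sigma_{\mu_{b_t}}(\Phi)$ and $\|z_t\|\le2$. Lemma~\ref{lem:one}, applied conditionally on $u_t$, gives
\[
\bE\langle u_t,z_t\rangle=\bE\big[\|u_t\|\,\sigma_{\mu_{b_t}}(f_t)\big]\le s\,\bE\|u_t\| .
\]
Hence $U_t=\sqrt{\bE\|u_t\|^2}$ satisfies $U_{t+1}^2\le U_t^2+2sU_t+4$. We claim that $U_t\le st+2\sqrt t$. This holds at $t=0$, and if it holds at $t$, then
\begin{align*}
U_{t+1}^2&\le s^2(t^2+2t)+4s(t+1)\sqrt t+4(t+1)\\
&\le\big(s(t+1)+2\sqrt{t+1}\big)^2 .
\end{align*}
The map $\rho\mapsto\sigma_\rho$ is affine, so
\[
T\sigma_{\tmu}(\Phi)=u_T-\sum_{t<T}\big(z_t-\bE[z_t|\cF_t]\big).
\]
The sum has orthogonal increments, so its second moment is at most $4T$. The quantity in the lemma is therefore at most $s+4/\sqrt T\le s+\theta$.
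\end{proof}

\subsection{Step 3: Error bounds}
Following \cite{cayci}, define $\oW\in\cG$ by $\oW_i=W_i(0)+a_iv(W_i(0))/\sqrt m$. For $W\in\cG$, let
\[
e_W(x)=\varphi(x)^\top(W-\oW)
\]
be the linearized error. The next lemma is a uniform form of the linearization estimates in \cite{cayci}. It is proved in Appendix~\ref{app:net}.

\begin{lemma}\label{lem:net}
With probability at least $1-\delta$ over the initialization, for all $x\in\cX$ and $W\in\cG$,
\begin{align}
|Q(x;W)-V(x)-e_W(x)|&\le\xi,\label{eq:lin1}\\
|\nabla Q(x;W)^\top(W-\oW)-e_W(x)|&\le\xi.\label{eq:lin2}
\end{align}
\end{lemma}

Fix such an initialization, and write $\sigma=\sigma_{\tmu}$.

\textbf{Proof of Theorem~\ref{thm:main}(a):} By \eqref{eq:bellman} and \eqref{eq:sigma},
\[
(1-\gamma)J-\tmu(r)=\sigma(V).
\]
Inequality \eqref{eq:lin1} at $W=W(0)$ shows that $V$ is uniformly within $\xi$ of $\varphi^\top(\oW-W(0))$. Since $\sigma$ is a difference of two probability measures,
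\[
|\sigma(V)|\le R\|\sigma(\varphi)\|+2\xi .
\]
Moreover, $(1-\gamma)\widehat J-\tmu(r)$ is the average of the martingale differences $r_t-\mu_{b_t}(r)$. Its root mean square is at most $R/\sqrt T\le R\theta$. Lemma~\ref{lem:bal} and the triangle inequality give (a).

\textbf{Proof of Theorem~\ref{thm:main}(b):} Condition on Stage~1, and let $\kappa=4R^2\|\sigma(\varphi\varphi^\top)\|$. Fix $W\in\cG$ and write $e=e_W$, $p=\|e\|_{\tmu}$ and $q=\|e\|_{\tmu P}$. Since $\|W-\oW\|\le2R$, we have
\[
\sigma(e^2)=(W-\oW)^\top\sigma(\varphi\varphi^\top)(W-\oW)\le\kappa,
\]
that is,
\begin{equation}\label{eq:stat}
(1-\gamma)\|e\|_\nu^2+\gamma q^2\le p^2+\kappa .
\end{equation}
This takes the place of the on-policy identity $q=p$ used in \cite{tvr}. For a Stage~2 transition $(x,r,x')$, it gives
\begin{align}
\bE\big[(\gamma e(x')-e(x))e(x)\big]&\le\frac\gamma2(p^2+q^2)-p^2\nonumber\\
&\le-\frac{1-\gamma}2\big(p^2+\|e\|_\nu^2\big)+\frac\kappa2 .\label{eq:mono}
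\end{align}

Let $\Delta=r+\gamma Q(x';W)-Q(x;W)$ and $g=\Delta\nabla Q(x;W)$. By Lemma~\ref{lem:net},
\begin{gather*}
\Delta=\omega+\gamma e(x')-e(x)+\zeta_1,\\
\nabla Q(x;W)^\top(W-\oW)=e(x)+\zeta_2,
\end{gather*}
where $|\zeta_1|\le2\xi$, $|\zeta_2|\le\xi$ and $\omega=r+\gamma V(x')-V(x)$. Selection looks only at first states, so $\bE[\omega|x]=0$. As $e(x)+\zeta_2$ is a function of $x$, the term $\omega$ does not contribute to $\bE[g^\top(W-\oW)]$. By \eqref{eq:stat}, $\gamma q\le p+\sqrt\kappa$. The terms with $\zeta_1$ or $\zeta_2$ therefore contribute at most
\begin{align*}
\xi(\gamma q+p)+2\xi p+2\xi^2&\le4\xi p+\xi\sqrt\kappa+2\xi^2\\
&\le\frac{1-\gamma}2p^2+\frac\kappa2+\frac{11\xi^2}{1-\gamma}.
\end{align*}
Adding \eqref{eq:mono}, we obtain
\[
\bE[g^\top(W-\oW)]\le-\frac{1-\gamma}2\|e\|_\nu^2+\kappa+\frac{11\xi^2}{1-\gamma}.
\]

The projection onto the convex set $\cG$ is nonexpansive, $\oW\in\cG$, and $\|g\|\le3R$. Thus, given $W(k)$, the expected increment of $\|W(k)-\oW\|^2$ is at most
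\[
-\alpha(1-\gamma)\|e_{W(k)}\|_\nu^2+2\alpha\kappa+\frac{22\alpha\xi^2}{1-\gamma}+9\alpha^2R^2 .
\]
We sum over $k<T$, use $\|W(0)-\oW\|\le R$ and $\alpha=1/(3\sqrt T)$, and average over Stage~1. Since $W\mapsto\|e_W\|_\nu^2$ is convex,
\begin{align*}
\bE\|e_{\widehat W}\|_\nu^2&\le\frac{6R^2/\sqrt T+2\,\bE\kappa}{1-\gamma}+\frac{22\xi^2}{(1-\gamma)^2}\\
&\le\frac{34R^2(\theta+\eta)}{1-\gamma}+\frac{22\xi^2}{(1-\gamma)^2}.
\end{align*}
The last step uses $1/\sqrt T\le\theta/4$ and Lemma~\ref{lem:bal}. Finally, $\|\widehat V-V\|_\nu\le\|e_{\widehat W}\|_\nu+\xi$ by \eqref{eq:lin1}, which gives (b).

\textbf{Cost:} The algorithm draws at most $2nT$ transitions with the greedy rule and $(2n+M)T$ with the binned rule. Each transition requires a bounded number of evaluations of $\Phi$ and of vector operations in its dimension, which is $md$ or $m^2d^2$. This completes the proof of Theorem~\ref{thm:main}.\hfill$\square$

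\section{Conclusion}
We showed that off-policy data can be thinned, in polynomial time, into data on which Neural TD converges under realizability alone. For dominated data, this costs a factor $\tO(C)$ in samples and nothing in the order of the width. Under any coverage condition that is preserved by aggregation, the method is efficient whenever the problem is statistically tractable. Our analysis uses independent samples and the kernel regime, and we have not optimized the exponent of the binned rule. Efficient control when only the optimal value function is realizable lies outside our results.

\appendices

\section{Proof of Lemma~\ref{lem:net}}\label{app:net}
\begin{claim}\label{cl:vc}
Let $\chi$ be a measurable vector-valued function with $\|\chi\|\le1$, and let $w\sim\mathcal N(0,I_d)$. With probability at least $1-\delta/2$, every open or closed affine halfspace $H$ satisfies
\[
\Big\|\frac1m\sum_{i=1}^m(\chi\bI_H)(W_i(0))-\bE(\chi\bI_H)(w)\Big\|\le\frac{9\ell}{\sqrt m}.
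\]
\end{claim}

\begin{proof}
The average is over $k=m/2$ independent points. Let $Z$ be the supremum of the left side over $H$. By Sauer's lemma, halfspaces cut out at most $(k+1)^{d+1}\le m^{d+1}$ subsets of these points. For a fixed subset, the norm of the sum of the values of $\chi$ with independent random signs has mean at most $\sqrt k$. By bounded differences \cite{blm}, it is sub-Gaussian with variance proxy $k$. Symmetrization and the maximal inequality for sub-Gaussian variables give $\bE Z\le(2+2\sqrt2\,\ell)/\sqrt k$.

Changing one point changes $Z$ by at most $2/k$. So, with probability at least $1-\delta/2$,
\[
Z\le\bE Z+\sqrt{2\log(2/\delta)/k}\le(2\sqrt2+6\ell)/\sqrt m .
\]
The claim follows because $\ell\ge1$.
\end{proof}

We apply the claim to $\chi=v/R$ and to $\chi=1$. Since $\varphi(x)^\top W(0)=0$,
\[
\varphi(x)^\top\oW=\frac1m\sum_{i=1}^mv(W_i(0))^\top x\,\bI\{W_i(0)^\top x\ge0\}.
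\]
The first application therefore gives
\begin{equation}\label{eq:rf}
|\varphi(x)^\top\oW-V(x)|\le\eapp+9R\ell/\sqrt m .
\end{equation}
This proves the lemma at $x=0$, where $Q$, $\nabla Q$ and $\varphi$ vanish. For $x\ne0$, let
\[
S_x=\{i:\ |W_i(0)^\top x|\le R\|x\|/\sqrt m\}.
\]
The slab in this definition is a difference of two nested halfspaces and has Gaussian measure at most $R/\sqrt m$. The second application gives $|S_x|\le(R+18\ell)\sqrt m$.

For $W\in\cG$, the vectors $\nabla Q(x;W)$ and $\varphi(x)$ differ only in the blocks $i\in S_x$. For those $i$, both $|W_i^\top x|$ and $|(W_i-\oW_i)^\top x|$ are at most $2R/\sqrt m$. Hence, for $Y=W$ and for $Y=W-\oW$,
\[
|(\nabla Q(x;W)-\varphi(x))^\top Y|\le\frac{2R|S_x|}{m}\le\frac{2R^2+36R\ell}{\sqrt m}.
\]
The second choice proves \eqref{eq:lin2}. The first choice, together with $Q(x;W)=\nabla Q(x;W)^\top W$ and \eqref{eq:rf}, proves \eqref{eq:lin1}.\hfill$\square$

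\section{Proof of Theorem~\ref{thm:univ}}\label{app:univ}
Write $N=N^*(\theta)$. Suppose that some member has an aggregate and a set $S$ of cells with $\bar d(S)>4N\bar\mu(S)+2\theta$. Then $\bar\mu(S)<1/(4N)$ and $\bar d(S)>2\theta$.

The aggregate belongs to $\mathfrak M$. On it, consider the deterministic rewards $r^0=0$ and $r^1=(1-\gamma)\bI_S$. Their value functions are $V^0=0$ and a function $V^1$ with values in $[0,1]$. Their returns are $0$ and $\bar d(S)$. Embed the cell $B$ as $(V^1(B),t_B)/\sqrt2\in\bR^2$, with distinct numbers $t_B\in[0,1]$. Both value functions are then linear, with coefficient vectors of norm at most $\sqrt2$. So Assumption~\ref{as} holds with $R=3$ and $\eapp=0$.

The two data sets can be coupled to agree unless some transition starts in $S$. Their total variation distance is thus below $1/4$. However, the estimate is at most $\theta$ with probability at least $3/4$ under $r^0$, and with probability at most $1/4$ under $r^1$. This contradiction proves the coverage statement.

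Now apply Theorem~\ref{thm:main} with $C=4N^*(\theta)$ and $\eta=2\theta$. For the stated values of $\theta$, we have $15R\theta/(1-\gamma)=\epsilon/2$ in (a) and $6R\sqrt{3\theta/(1-\gamma)}=\epsilon/2$ in (b). The terms with $\xi$ are at most $\epsilon/2$. The required width is polynomial in $R$, $d$, $1/\theta$ and $\log(1/\delta)$.\hfill$\square$

\section{Proof of Theorem~\ref{thm:control}}\label{app:control}
We use exponential weights in each state, as in \cite{ekm}. Let $H=\lceil8R^2\log|\cA|/((1-\gamma)\epsilon)^2\rceil$ and $\lambda=R^{-1}\sqrt{2\log|\cA|/H}$. For $j=0,\dots,H-1$, set
\[
\pi_j(a|s)\propto\exp\Big(\lambda\sum_{i<j}\widehat Q_i(s,a)\Big).
\]
Let $\widehat Q_j$ be the output $\widehat V$ of Algorithm~\ref{alg} for the target policy $\pi_j$, using the greedy rule, $\nu=\mu$, fresh data and a fresh initialization. Return a uniformly random $\pi_j$.

Each evaluation problem is $C$-dominated, and $|\widehat Q_j|,|Q^{\pi_j}|\le R$. Put $\epsilon'=(1-\gamma)\epsilon/(4\sqrt C)$. Theorem~\ref{thm:main}(b), with target error $\epsilon'/2$ and $\delta=\epsilon'/(4R)$, gives $\bE\|\widehat Q_j-Q^{\pi_j}\|_\mu\le\epsilon'$.

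Let $d^*$ be the normalized discounted state occupancy of $\pi^*$. It is a mixture of $d_0$ and the measures $P(\cdot|s,a)$, so $d^*\otimes\pi\le C\mu$ for every $\pi$. The performance difference identity \cite{kl} states that
\[
(1-\gamma)(J(\pi^*)-J(\pi_j))=\bE_{s\sim d^*}\langle Q^{\pi_j}(s,\cdot),(\pi^*-\pi_j)(\cdot|s)\rangle .
\]
Replacing $Q^{\pi_j}$ by $\widehat Q_j$ changes the right side by at most $2\sqrt C\|\widehat Q_j-Q^{\pi_j}\|_\mu$. For every $s$, the regret bound for exponential weights with gains in $[-R,R]$ \cite[Theorem~2.2]{cbl} is
\[
\sum_{j<H}\langle\widehat Q_j(s,\cdot),(\pi^*-\pi_j)(\cdot|s)\rangle\le R\sqrt{2H\log|\cA|}.
\]
Therefore
\[
\bE[J(\pi^*)-J(\widehat\pi)]\le\frac{R\sqrt{2\log|\cA|/H}+2\sqrt C\epsilon'}{1-\gamma}\le\epsilon .
\]
Each of the $H$ evaluations uses $\tO(CR^4(1-\gamma)^{-2}\epsilon'^{-4})$ transitions. Sampling an action from $\pi_j$ takes at most $H|\cA|$ network evaluations.\hfill$\square$

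\section{Proofs of Propositions~\ref{prop:minimax} and~\ref{prop:flat}}\label{app:lower}
\subsection{Proof of Proposition~\ref{prop:minimax}}
Take $\cX=\{\gamma,1\}\subset\bR$ and $\mu(1)=1/C$. Let $\nu$ and every $P(x,\cdot)$ be the point mass at $1$. The reward is $0$ at the state $\gamma$. At the state $1$, it takes the values $\pm R$ and has mean $2s(1-\gamma)\epsilon$, where $s\in\{-1,1\}$ is unknown. Then $V(x)=2s\epsilon x$ and $J=2s\epsilon$, and the hypotheses hold.

Let $\tau=2(1-\gamma)\epsilon/R\le1/4$. The relative entropy between the two laws of one transition is $C^{-1}\tau\log\frac{1+\tau}{1-\tau}\le3\tau^2/C$. A successful estimator identifies $s$ with probability at least $3/4$, so the two laws of the data are at total variation distance at least $1/2$. Pinsker's inequality gives $3N\tau^2/C\ge1/2$, which is the stated bound.\hfill$\square$

\subsection{Proof of Proposition~\ref{prop:flat}}
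Let $d$ be large and odd, and let $\mu$ be uniform on $\cX=\{\pm d^{-1/2}\}^d$. Put $S(x)=\sum_ix_i$, $\epsilon=d^{-1/2}$ and $V=\epsilon S$. Then $V$ is linear with a unit coefficient vector, and $\|V\|_\mu=\epsilon$.

We use Fourier analysis on the cube \cite{od}. Write $h_j$ for the degree-$j$ part of a function $h$. For $\rho\in[0,1]$, the noise operator $\mathsf T_\rho h=\sum_j\rho^jh_j$ is a Markov operator. For $h=\operatorname{sign}(S)$, symmetry gives $h_1=cS$ with $c=\mu(|S|)$. H\"older's inequality, $\mu(S^2)=1$ and $\mu(S^4)\le3$ give $c\ge1/2$.

Fix distinct $\rho_0,\dots,\rho_k\in[0,1/2]$, and solve the Vandermonde system $\sum_i\lambda_i\rho_i^j=\bI\{j=1\}$ for $0\le j\le k$. Put $A=\sum_i|\lambda_i|$, which depends only on $k$, and let
\[
g=c^{-1}\sum_i\lambda_i\mathsf T_{\rho_i}h .
\]
Then $|g|\le2A$, the function $S-g$ has no part of degree at most $k$, and $\|g_j\|_\mu\le2A\,2^{-j}\|h_j\|_\mu$.

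Let $\mu^\pm$ be $\mu$ conditioned on $\pm S\ge2A/\gamma$. Then $\mu^\pm(S)=\pm D$ for some $D\ge2A/\gamma$. Define
\[
P(x,\cdot)=\frac12\Big(1+\frac{g(x)}{\gamma D}\Big)\mu^++\frac12\Big(1-\frac{g(x)}{\gamma D}\Big)\mu^- .
\]
By the central limit theorem, $\mu(S\ge2A/\gamma)$ stays bounded away from zero as $d\to\infty$. So $(\mu,P,\mu)$ is $C$-dominated with $C$ depending only on $k$ and $\gamma$. Since $\gamma PS=g$, the deterministic reward $r=\epsilon(S-g)$ has value function $V$. It satisfies $|r|\le2$ for large $d$.

The kernel $K$ is invariant under signed permutations of the coordinates. Its integral operator therefore multiplies degree-$j$ functions by a scalar $\Lambda_j\ge0$, and its trace is $\sum_j\binom dj\Lambda_j=1/2$. Hence
\[
\|G\|_K^2=\epsilon^2\sum_{j>k}\Lambda_j\|g_j\|_\mu^2\le\frac{4A^2}{d}\max_{k<j\le d}\frac{4^{-j}}{\binom dj}.
\]
The ratio is at most $1/\binom d{k+1}$ for $k<j\le d/2$, and at most $2^{-d}$ for $j>d/2$. Thus $\|G\|_K^2=O(d^{-k-2})$, which is at most $\epsilon^{2k}$ for large $d$.\hfill$\square$

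\end{document}
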